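# Exactly Fair Submodular Maximization over a Matroid when Each Term Couples Few Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider maximizing a monotone submodular function over a matroid, with lower and upper quotas on disjoint color groups. A $(1-1/e)$-approximation is known when the objective is a sum of terms that each depend on one group. For general objectives, the best known ratios decay with the size of the instance. We ask what happens in between, when each term depends on at most $d$ groups. The integrality gap of the multilinear relaxation is then exactly $d$, but the problem itself degrades only logarithmically. We give a $1/(2+\lfloor\log_2 d\rfloor+\epsilon)$-approximation that meets every quota exactly. Its running time is polynomial in the input size and quasi-polynomial in the number of groups. We also show that, for every large constant $d$, it is NP-hard to do better than $O(\log\log d/\log d)$.

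## 1 Introduction

Algorithms that pick a committee, a summary or an allocation are often required to represent every demographic group adequately. A standard formalization gives each item a color and bounds the number of selected items of each color from below and above (Celis et al., 2018). With a submodular objective and a matroid constraint, this is *fair matroid submodular maximization* (FMSM). We consider monotone objectives on $n$ items and allow no violation of the bounds.

El Halabi, Tarnawski, Norouzi-Fard and Vuong (2024) found two very different regimes. For general objectives, the multilinear relaxation has integrality gap $\Omega(\sqrt n)$, already when the feasible sets are the perfect matchings of a bipartite graph. For *decomposable* objectives, rounding is lossless and the optimal ratio $1-1/e$ is attainable. A decomposable objective is a sum of terms that each depend on one *block*, meaning a color group or an equivalence class of the matroid.

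Chekuri et al. (2026) later showed that the general problem is closely tied to submodular orienteering. They obtained ratio $\Omega(1/\log n)$ in quasi-polynomial time and $\Omega(n^{-\epsilon})$ in polynomial time. They also ruled out ratio $\omega(\log\log n/\log n)$ in quasi-polynomial time, assuming the projection games conjecture and that NP has no subexponential Las Vegas algorithms.

Many objectives fall just outside the decomposable class. In the fair submodular welfare problem of El Halabi et al. (2024), agents may form households with a joint utility, and a household may span several groups. In facility location on a nearest-neighbor graph, each client's term depends on a few candidates of arbitrary colors. This leads to the question studied here:

> *What does exact fairness cost when each term of the objective couples at most $d$ blocks?*

### 1.1 Our contributions

We call such objectives *$d$-decomposable*. Terms may overlap arbitrarily, and a block may occur in any number of them. Table 1 lists the results.

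**Table 1.** Monotone FMSM with exact fairness. Here $B\le 2n$ is the number of colors plus the number of equivalence classes used by the terms, and $\epsilon>0$ is any constant.

| Objective | Time | Ratio |
|---|---|---|
| $1$-decomposable | polynomial | $1-1/e$ (El Halabi et al., 2024) |
| General | quasi-polynomial | $\Omega(1/\log n)$ (Chekuri et al., 2026) |
| $d$-decomposable | polynomial | $1/(d+1+\epsilon)$ (Section 3.2) |
| $d$-decomposable | $2^{O(\log^4B)}\cdot$ polynomial | $1/(2+\lfloor\log_2d\rfloor+\epsilon)$ (Thm. 3.5) |
| $d$-decomposable | NP-hard to beat | $O(\log\log d/\log d)$ (Thm. 4.1) |

We first observe that the multilinear relaxation has integrality gap exactly $d$ (Proposition 3.1). Existing methods thus give ratio $\Omega(1/\min\{d,\log n\})$.

Our main result improves the dependence on $d$ exponentially, with no dependence on $n$ in the ratio (Theorem 3.5). The proof has two main ingredients:

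- A recursive greedy algorithm in which *every term processes the two halves of a solution in its own order*. The resulting circular dependence is resolved by no-regret learning (Lemma 3.3).
- A structural lemma for directed graphs: some nearly densest cycle can be split recursively by vertex sets that have short descriptions (Lemma 3.4).

For constant $d$, the decomposition need not be known (Corollary 3.6).

Finally, we show that the ratio is optimal up to a factor $O(\log\log d)$, unless NP has randomized quasi-polynomial algorithms (Theorem 4.1). We do not obtain polynomial time for every $B$. The main algorithm is polynomial when $B\le 2^{O(\log^{1/4}n)}$.

### 1.2 Additional related work

Constant ratios are known when fairness is relaxed (El Halabi et al., 2023, 2024; Mahabadi et al., 2026; Chekuri et al., 2026). Exact fairness with ratio $1-1/e-\epsilon$ is possible in time exponential in the solution size (arXiv:2612.42921).

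The closest work is Chekuri et al. (2026). Their method improves a feasible solution along long exchange cycles, and our outer loop follows it. They find these cycles with the recursive greedy algorithm of Chekuri and Pál (2005), whose analysis pays for every level of the recursion regardless of $d$.

A loss logarithmic in the size of a term appears in the rounding of Garg et al. (2000) for group Steiner problems on trees. That result concerns coverage, and the tree is part of the input. Replacing greedy choices by experts algorithms is due to Streeter and Golovin (2008). Placing such an algorithm at every decision node of a tree is the idea behind counterfactual regret minimization (Zinkevich et al., 2007). We combine these with the heavy–light principle of Sleator and Tarjan (1983). Our hardness proof composes a gadget in the style of Feige (1998) with itself, following Halperin and Krauthgamer (2003), and tracks the size of the terms.

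## 2 Preliminaries

We write $f(X\mid Y)=f(X\cup Y)-f(Y)$, and $F$ for the multilinear extension of $f$.

**FMSM.** The input consists of a matroid $\mathcal I$ on an $n$-element set $V$, a partition of $V$ into nonempty color groups $V_1,\dots,V_C$, integers $0\le\ell_c\le u_c\le|V_c|$, and a non-negative monotone submodular function $f$. The feasible sets are
$$\mathcal F=\{S\in\mathcal I:\ \ell_c\le|S\cap V_c|\le u_c\ \text{ for all }c\}.$$
We assume $\mathcal F\ne\emptyset$ and put $\mathrm{OPT}=\max_{S\in\mathcal F}f(S)$. Let $P_{\mathcal I}$ and $P_{\mathcal F}$ be the convex hulls of the corresponding indicator vectors.

**Lemma 2.1** (El Halabi et al., 2023; see El Halabi et al., 2024, Lemma 2.1). *We have $P_{\mathcal F}=\{x\in P_{\mathcal I}:\ell_c\le x(V_c)\le u_c\text{ for all }c\}$. Linear functions can be maximized over $\mathcal F$ in polynomial time.*

**Decomposable objectives.** Elements $e,e'$ are *equivalent* if $S+e\in\mathcal I\iff S+e'\in\mathcal I$ for every $S$ avoiding both. A *block* is a color group or an equivalence class.

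**Definition 2.2.** The function $f$ is *$d$-decomposable* if $f=\sum_{j=1}^m f_j$, where each $f_j$ is submodular and depends only on the elements in a set $U_j$ of at most $d$ blocks.

Unless stated otherwise, we are given the sets $U_j$ and value oracles for the $f_j$. Let $\mathcal G$ be the set of equivalence classes occurring in some $U_j$, and let $B=C+|\mathcal G|$. The case $d=1$ is the monotone decomposable class of El Halabi et al. (2024). Every objective is $C$-decomposable, with one term and $B=C$.

We may assume that each term is monotone and vanishes at $\emptyset$. To see this, replace $f_j(S)$ by
$$f_j(S)-f_j(\emptyset)-\sum_{e\in S}f_j(e\mid V-e).$$
In total this removes $f(\emptyset)+\sum_{e\in S}f(e\mid V-e)$. The linear part has non-negative coefficients, so it can be put back as one term per color. The constant is non-negative and can be ignored.

**Marginal weights.** Let $g$ be monotone submodular with $g(\emptyset)=0$, and let $X$ be an ordered set. The *marginal weight* $y_e$ of $e\in X$ is its marginal value with respect to its predecessors, and $y_e=0$ outside $X$. Then $y(X)=g(X)$, and $y(Y)\le g(Y)$ for every set $Y$.

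We also use the standard guarantee for exponential weights.

**Lemma 2.3** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). *There is an efficient rule that computes a distribution $\pi_t$ on $k$ actions from the earlier payoff vectors $p_1,\dots,p_{t-1}\in[0,P]^k$ such that, for every payoff sequence of a given length $\tau$,*
$$\sum_{t}\langle\pi_t,p_t\rangle\ge\max_i\sum_tp_t(i)-P\sqrt{\tau\ln k}.$$

Throughout, $\lambda=1+\lfloor\log_2d\rfloor$.

## 3 Algorithms

### 3.1 Limits of rounding

**Proposition 3.1.** *Over $d$-decomposable instances, the supremum of $\max_{x\in P_{\mathcal F}}F(x)/\mathrm{OPT}$ is $d$.*

*Proof.* The function $\tilde f(S)=\sum_j\sum_{\beta\in U_j}f_j(S\cap\beta)$ is $1$-decomposable, and $f\le\tilde f\le df$. By El Halabi et al. (2024, Theorem 4.3), any $x\in P_{\mathcal F}$ can be rounded to $S\in\mathcal F$ with $\mathbb E\tilde f(S)\ge\tilde F(x)$. Hence $\mathbb Ef(S)\ge F(x)/d$.

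For the converse we use their gap instance. Join two vertices by $t$ internally disjoint paths of $2d-1$ edges each. The feasible sets are the perfect matchings, and $f$ counts the paths on which an odd-numbered edge is selected. Each term involves $d$ edges. Each of the $t$ perfect matchings has value $1$, while their average has multilinear value $t(1-(1-1/t)^d)$. This tends to $d$. ∎

### 3.2 Reduction to densest cycles

To get past this gap, we reduce FMSM to the following problem.

**Densest cycle.** We are given a bipartite directed multigraph with $N$ vertices and arc costs $w\ge0$, in which every cycle has positive cost. Arcs from the first side to the second are called *forward*. We are also given a function $g=\sum_jg_j$ on sets of forward arcs. Each $g_j$ is monotone submodular, vanishes at $\emptyset$, and depends only on arcs with an endpoint in a set $U_j$ of at most $d$ vertices.

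The *density* of a closed walk is the $g$-value of its forward arcs divided by its cost, where cost counts multiplicities. Let $\rho^*$ be the maximum density. By subadditivity, a decomposition of a closed walk into simple cycles contains one that is at least as dense. The forward arcs of a simple cycle have pairwise disjoint endpoints.

**Lemma 3.2.** *A $1/\alpha$-approximation for densest cycle yields a $1/(1+(1+\epsilon)\alpha)$-approximation for $d$-decomposable FMSM. The reduction takes time polynomial in the input size and $1/\epsilon$, and its graphs have at most $2B$ vertices.*

*Proof sketch.* Exchanges for the current solution $S$ define a graph on the blocks. A cycle of density at least $1$ leads to a better feasible set through Lemma 2.1. The difference between $S$ and an optimum splits into cycles, which gives $\mathrm{OPT}\le(1+(1+\epsilon)\rho^*)f(S)$. See Appendix A.1. ∎

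On a simple cycle $K$, each term sees at most $d$ forward arcs, so $g(K)\le\sum_{a\in K}g(a)\le d\,g(K)$. Cycles of maximum linear ratio can be found in polynomial time (Megiddo, 1979). Lemma 3.2 therefore already gives a polynomial-time $1/(d+1+\epsilon)$-approximation.

### 3.3 Optimizing over separated trees

A *choice tree* is a rooted tree with three kinds of nodes:

- A *leaf* carries one forward arc, which is its only solution.
- A *choice node* has one or more children. Its solutions are those of its children.
- A *join node* has two children. Its solutions are the unions of one solution of each child.

Let $W_\nu$ be the set of endpoints of all arcs at leaves below node $\nu$. The tree is *separated* if the two children of every join node have disjoint sets $W_\nu$.

**Lemma 3.3.** *Given a separated choice tree with $M$ nodes, one can find in time $\mathrm{poly}(M,m,d,1/\epsilon)$, with probability at least $1/2$, a root solution whose $g$-value is at least $(1-\epsilon)/\lambda$ times the maximum.*

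*Proof.* Let $\lambda_{j,\nu}=1+\lfloor\log_2|U_j\cap W_\nu|\rfloor$, or $0$ if this intersection is empty. These numbers do not increase down the tree. At a join node, the child whose vertex set meets $U_j$ in fewer vertices is *light for $j$*, and the other is *heavy for $j$*. Ties are broken arbitrarily.

Every choice node runs the rule of Lemma 2.3 on its children. The algorithm repeats the following round $\tau$ times and returns the best root solution seen.

1. Every choice node independently samples a child. This determines a solution $T_\nu$ at every node $\nu$.
2. For each term $j$, contexts $X_{j,\nu}$ are passed down from $X_{j,\mathrm{root}}=\emptyset$. A child inherits the context of its parent. The heavy child of a join node also receives the current solution of the light child.
3. Node $\nu$ gets the payoff $p_\nu=\sum_j\lambda_{j,\nu}\,g_j(T_\nu\mid X_{j,\nu})$. Every choice node observes the payoffs of its children.

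Fix an optimal root solution $O$ and a subtree that produces it. For a node $\nu$ of this subtree, let $O_\nu$ be the part of $O$ produced at $\nu$. In a given round, put
$$\Delta_\nu=p_\nu-\sum_jg_j(O_\nu\mid X_{j,\nu}).$$

At a leaf, $\Delta_\nu\ge0$, because every term that depends on its arc has $\lambda_{j,\nu}\ge1$.

At a join node $\nu$, fix $j$ with $U_j\cap W_\nu\ne\emptyset$; the other terms contribute nothing. Let $\nu'$ be light for $j$, let $\nu''$ be heavy, and write $X=X_{j,\nu}$. Since the tree is separated, $\lambda_{j,\nu'}\le\lambda_{j,\nu}-1$. Hence
$$\lambda_{j,\nu}\,g_j(T_\nu\mid X)\ \ge\ \lambda_{j,\nu'}\,g_j(T_{\nu'}\mid X)+\lambda_{j,\nu''}\,g_j(T_{\nu''}\mid X\cup T_{\nu'})+g_j(T_{\nu'}\mid X).$$
Submodularity and monotonicity give
$$g_j(O_\nu\mid X)\ \le\ g_j(O_{\nu'}\mid X)+g_j(O_{\nu''}\mid X\cup T_{\nu'})+g_j(T_{\nu'}\mid X).$$
Subtracting and summing over $j$ shows that $\Delta_\nu$ is at least the sum of $\Delta$ over the two children.

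At a choice node $\nu$, let $\hat\nu$ be the sampled child and $\nu^*$ the child used by $O$. Then $p_\nu\ge p_{\hat\nu}$, so $\Delta_\nu\ge\Delta_{\nu^*}+p_{\hat\nu}-p_{\nu^*}$. Combining the three cases,
$$\lambda\,g(T_{\mathrm{root}})-g(O)\ \ge\ \Delta_{\mathrm{root}}\ \ge\ \sum_\nu(p_{\hat\nu}-p_{\nu^*}),\tag{1}$$
where the sum is over the choice nodes used by $O$.

The payoffs of the children of $\nu$ depend only on samples strictly below $\nu$ and samples in subtrees that do not contain $\nu$. Given the past, they are therefore independent of the sample at $\nu$. Let $\mu$ be the largest value of a single leaf arc. Then $\mu\le g(O)$, and all payoffs lie in $[0,\lambda M\mu]$. By Lemma 2.3, the right side of (1), averaged over the rounds, has expectation at least $-\lambda M^2\mu\sqrt{(\ln M)/\tau}$.

For $\tau>4\lambda^2M^4\ln M/\epsilon^2$, the output $T$ thus satisfies $\mathbb E g(T)\ge(1-\epsilon/2)g(O)/\lambda$. Since $g(T)\le g(O)$, it reaches $(1-\epsilon)g(O)/\lambda$ with probability at least $\epsilon/(2\lambda)$. Repeating $O(\lambda/\epsilon)$ times completes the proof. ∎

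### 3.4 Separating a dense cycle

Guessing midpoints recursively describes all cycles by a choice tree of quasi-polynomial size. That tree is not separated, since a vertex may be a candidate for both halves. Guessing the side of every vertex would take exponential time. We show that a much smaller family of guesses suffices.

Give the arcs positive integer lengths, and let $\mathrm{dist}$ be the resulting directed distance. A *tour* is a nonempty cyclic sequence of forward arcs with pairwise disjoint endpoints. Its length $\mathrm{len}$ is that of the closed walk joining consecutive arcs by shortest paths. Deleting arcs from a tour does not increase its length.

Fix $\epsilon\in(0,1/2]$ and an integer $L\ge3$, and put
$$h=\lceil\log_2N\rceil,\qquad q=\lceil12h\ln L/\epsilon^2\rceil+1.$$
An *ellipse* is a set
$$E(v,v',b)=\{z:\mathrm{dist}(v,z)+\mathrm{dist}(z,v')\le b\},\qquad b\in\{0,\dots,L\}.$$
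In particular, $E(v,v,0)=\{v\}$. Let $\mathcal Z$ be the family of sets obtained by deleting at most four vertices from a union of at most $q$ ellipses.

A single forward arc is *$i$-separable* for every $i\ge0$. A longer sequence is *$i$-separable*, for $i\ge 1$, if it is the concatenation of two $(i-1)$-separable sequences and some $Z\in\mathcal Z$ contains all endpoints of the first and none of the second. A tour is $i$-separable if it is so when read from some starting arc.

**Lemma 3.4.** *Let $O$ be a tour of length at most $L$ with positive arc weights $\omega$. There is an $h$-separable tour $O'$ of length at most $L$, made of arcs of $O$, such that*
$$\frac{\omega(O')}{\mathrm{len}(O')}\ge(1-\epsilon)^2\,\frac{\omega(O)}{\mathrm{len}(O)}.$$

*Proof sketch.* Choose a tour maximizing $\omega/\mathrm{len}^{1+\eta}$ for a small $\eta>0$. If the ellipse around a light stretch of this tour met a remote part of it, we could pinch the tour into two, and one of them would be better. So a few ellipses cover one half of any stretch while missing almost all the weight of the other half. See Appendix A.2. ∎

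### 3.5 Logarithmic approximation

**Theorem 3.5.** *For every constant $\epsilon>0$, there is a randomized algorithm for $d$-decomposable FMSM that runs in time $2^{O(\log^4B)}\,\mathrm{poly}(n,m)$. It always returns a set $S\in\mathcal F$, and with high probability*
$$f(S)\ge\frac{\mathrm{OPT}}{2+\lfloor\log_2d\rfloor+\epsilon}.$$

*Proof sketch.* After rounding the costs, Lemma 3.4 provides a nearly densest separable tour. All such tours are solutions of separated choice trees of quasi-polynomial size. Lemma 3.3 then gives a cycle of density almost $\rho^*/\lambda$, and Lemma 3.2 finishes the proof. See Appendix A.3. ∎

Taking $d=B=C$ gives ratio $1/(2+\lfloor\log_2C\rfloor+\epsilon)$ for arbitrary monotone objectives. This recovers the logarithmic guarantee of Chekuri et al. (2026) for FMSM, with a larger quasi-polynomial exponent.

The algorithm can also find a suitable decomposition itself.

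**Corollary 3.6.** *If $f$ is promised to be $d$-decomposable but is given only by a value oracle, the guarantee of Theorem 3.5 can be achieved in time $n^{O(d+\log^3n)}$.*

*Proof sketch.* Lemma 3.3 evaluates each term on at most $d$ relevant arcs. Consistent values for these evaluations can be found by a linear program. See Appendix A.4. ∎

## 4 Hardness of approximation

**Theorem 4.1.** *There is a constant $\kappa$ such that, for every sufficiently large constant $d$, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\le\kappa\log\log d/\log d$ in $d$-decomposable FMSM. This holds even when the feasible sets are the perfect matchings of a bipartite multigraph and $f$ is an explicit coverage function in which each point is covered by at most $d$ edges.*

*Proof sketch.* Label Cover gives a coverage gadget in which, in the negative case, a fraction $p$ of the variables covers at most about $p-p^2/4$ of the points. Substituting the gadget into itself $h$ times lowers the optimum to $O(1/h)$, while each point is covered by only $h^{O(h)}$ edges. See Appendix A.5. ∎

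The reduction takes polynomial time for each fixed $d$. Hence quasi-polynomial algorithms cannot beat this ratio either, unless NP has such algorithms.

## 5 Future directions

Can a ratio of $1/\mathrm{polylog}(d)$ be achieved in polynomial time for any number of blocks? What is the right order between Theorems 3.5 and 4.1? Our arguments also rely on monotonicity, and it would be interesting to extend the non-monotone decomposable result of El Halabi et al. (2024) to $d\ge2$.

## A Missing proofs

### A.1 Proof of Lemma 3.2

**Preprocessing.** Add $u_c-\ell_c$ dummy elements to color $c$. They are free in the matroid and ignored by $f$. Truncate the matroid to rank $\sum_cu_c\le n$, and require exactly $u_c$ elements of color $c$. Deleting dummies maps the new feasible sets onto the old ones. All feasible sets are now bases, and equivalent elements remain equivalent.

Start from a feasible $S$ maximizing $\sum_{e\in S}f(e)$. Then $f(S)\ge\mathrm{OPT}/n$, and we may assume $f(S)>0$.

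**The graph.** Let $y$ be the marginal weights of $S$ in any order, and put $w_s=y_s+\epsilon f(S)/n$ for $s\in S$. An *exchange* is a pair $(e,s)$ with $e\notin S$, $s\in S$ and $S-s+e\in\mathcal I$. Equivalent elements outside $S$ have the same exchange partners. Write $c(e)$ for the color of $e$.

The first side of the graph consists of the colors. The second side consists of a copy $\bar c$ of each color and the classes in $\mathcal G$. The arcs are as follows.

- For each exchange $(e,s)$ with $e$ in no class of $\mathcal G$, there is an arc $c(e)\to\overline{c(s)}$ with label $e$ and cost $w_s$.
- For each color $c$, there is an arc $\bar c\to c$ of cost $0$.
- For each $G\in\mathcal G$ and $e\in G\setminus S$, there is an arc $c(e)\to G$ with label $e$ and cost $0$.
- For each $G\in\mathcal G$ and each exchange partner $s$ of an element of $G\setminus S$, there is an arc $G\to c(s)$ of cost $w_s$.

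Two-arc walks between colors correspond to exchanges: $(e,s)$ leads from $c(e)$ to $c(s)$ at cost $w_s>0$. For a set $X$ of forward arcs, put $g_j(X)=f_j(\mathrm{labels}(X)\mid S)$. An arc whose label lies in a block of $U_j$ has that block as an endpoint. This is therefore a densest cycle instance with at most $2B$ vertices.

**Dense cycles give progress.** Suppose a simple cycle has density at least $1$, and let $(e_1,s_1),\dots,(e_t,s_t)$ be its exchanges. Extend $y$ to the marginal weights of the sequence $S,e_1,\dots,e_t$. The point
$$x=\frac1t\sum_{i=1}^t\mathbf 1_{S-s_i+e_i}$$
lies in $P_{\mathcal I}$. It has the same color counts as $S$, because $c(s_i)=c(e_{i+1})$ cyclically. By Lemma 2.1, $x\in P_{\mathcal F}$, and we can find $S'\in\mathcal F$ with
$$f(S')\ge y(S')\ge\langle y,x\rangle=f(S)+\frac1t\Big(f(\{e_1,\dots,e_t\}\mid S)-\sum_iy_{s_i}\Big)\ge\Big(1+\frac\epsilon n\Big)f(S).$$
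We replace $S$ by $S'$ and repeat while the approximation algorithm returns a cycle of density at least $1$. There are $O(n\log n/\epsilon)$ improvements. At termination $\rho^*<\alpha$, where $\rho^*=0$ if the graph is acyclic.

**The final solution is good.** Let $O$ be optimal. By the bijective exchange property of bases (Brualdi, 1969), $O\setminus S$ and $S\setminus O$ can be paired into exchanges. Since $O$ and $S$ have equal color counts, the corresponding two-arc walks form a circulation. Decompose it into simple cycles $K_i$. Their labels cover $O\setminus S$, and their total cost is at most $w(S)\le(1+\epsilon)f(S)$. Hence
$$\mathrm{OPT}-f(S)\le f(O\mid S)\le\sum_ig(K_i)\le\alpha(1+\epsilon)f(S).\qquad∎$$

### A.2 Proof of Lemma 3.4

Put $\eta=\epsilon/\ln L$. Among the tours of length at most $L$ made of arcs of $O$, let $O^*$ maximize $\omega/\mathrm{len}^{1+\eta}$. Lengths lie in $[1,L]$ and $L^{-\eta}=e^{-\epsilon}$, so
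$$\frac{\omega(O^*)}{\mathrm{len}(O^*)}\ge(1-\epsilon)\frac{\omega(O)}{\mathrm{len}(O)}.\tag{2}$$

A *run* is a sequence of consecutive arcs of $O^*$. For a nonempty run $P$, let $v$ be its first tail, $v'$ its last head, and $b$ the length of the walk from $v$ to $v'$ along $P$. The ellipse $E_P=E(v,v',b)$ contains all endpoints of $P$.

**Claim.** *Write $O^*$ cyclically as $P,Q,a,Q'$, where $a$ is an arc and the runs $Q,Q'$ may be empty. If an endpoint $z$ of $a$ lies in $E_P$, then*
$$\min\{\omega(Q),\omega(Q')\}\le2\omega(P)/\eta.$$

To prove the claim, we may assume $Q$ and $Q'$ are nonempty. Replace the walk along $P$ by shortest paths $v\to z\to v'$. The resulting closed walk is no longer, and it visits $z$ twice. Split it at $z$ into two closed walks. One traverses $Q$, the other traverses $Q'$, and one of them also traverses $a$. This gives tours $O_1,O_2$ with
$$\mathrm{len}(O_1)+\mathrm{len}(O_2)\le\mathrm{len}(O^*),\qquad\omega(O_1)+\omega(O_2)=\omega(O^*)-\omega(P).$$
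Put $x_i=\omega(O_i)^{1/(1+\eta)}$, indexed so that $x_1\le x_2$. Maximality of $O^*$ gives
$$x_i\le\omega(O^*)^{1/(1+\eta)}\,\frac{\mathrm{len}(O_i)}{\mathrm{len}(O^*)}.$$
Adding these two inequalities,
$$\omega(O^*)\ge(x_1+x_2)^{1+\eta}\ge x_1(2x_1)^\eta+x_2^{1+\eta}=2^\eta\omega(O_1)+\omega(O_2).$$
Thus $\omega(P)\ge(2^\eta-1)\,\omega(O_1)\ge\eta\,\omega(O_1)/2$, which proves the claim.

**Separating one split.** Read $O^*$ from any starting arc and halve it recursively by number of arcs. There are at most $h$ levels of splits. Consider a split of a run $I$ into $I'$ followed by $I''$, and put
$$\theta=\frac{\epsilon\eta\,\omega(I)}{4h}.$$

Scan $I'$ and collect its arcs into runs of weight at most $\theta$. Whenever the next arc would take the current run above $\theta$, set that arc aside and start a new run after it. At most $\omega(I)/\theta=4h\ln L/\epsilon^2$ arcs are set aside, and the number of runs is at most one more.

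Let $E$ be the union of the ellipses of the nonempty runs and the endpoints of the arcs set aside. Then $E$ is a union of at most $q$ ellipses, and it contains every endpoint of $I'$.

Suppose $a\in I''$ has an endpoint in $E$. Since the arcs of a tour have disjoint endpoints, this endpoint lies in the ellipse of one of the runs. By the claim, at least one of the following holds:

1. The arcs of $I''$ before $a$ have total weight at most $2\theta/\eta$.
2. The arcs of $I''$ after $a$ have total weight at most $2\theta/\eta$.

Among the arcs of $I''$ that meet $E$, spare the last one of type 1 and the first one of type 2, and mark all the others. The marked weight is at most $4\theta/\eta=\epsilon\,\omega(I)/h$.

Remove the endpoints of the spared arcs from $E$. The resulting set belongs to $\mathcal Z$. It contains all endpoints of $I'$ and no endpoint of an unmarked arc of $I''$.

**Combining the splits.** The runs at each level are disjoint, so the total marked weight is at most $\epsilon\,\omega(O^*)$. Delete all marked arcs to obtain $O'$. Skipping the splits in which one side has become empty shows that $O'$ is $h$-separable. It is no longer than $O^*$ and has weight at least $(1-\epsilon)\omega(O^*)$. Together with (2), this proves the lemma. ∎

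### A.3 Proof of Theorem 3.5

We first solve densest cycle. Assume $\rho^*>0$, and let $K^*$ be a densest simple cycle.

**Rounding the costs.** Try all positive values $\Gamma=2^iw(a)$, where $a$ is an arc and $0\le i\le\log_2N$. One of them lies in $[w(K^*)/2,\,w(K^*)]$. For this value put
$$\sigma=\epsilon\Gamma/N,\qquad\mathrm{len}(a)=\lfloor w(a)/\sigma\rfloor+1,\qquad L=\lceil3N/\epsilon\rceil.$$
Every walk has cost at most $\sigma$ times its length. Moreover, $\mathrm{len}(K^*)\le L$ and $\sigma\,\mathrm{len}(K^*)\le(1+\epsilon)w(K^*)$.

Give the forward arcs of $K^*$ their marginal weights under $g$, and drop those of weight zero. Lemma 3.4 yields an $h$-separable tour $O'$ of length at most $L$ with
$$\frac{g(O')}{\sigma\,\mathrm{len}(O')}\ge\frac{(1-\epsilon)^2}{1+\epsilon}\,\rho^*.\tag{3}$$

**The trees.** For vertices $v,v'$, a budget $b\le L$, a vertex set $W$ and a depth $i$, define a choice node $[v,v',b,W,i]$ with the following children.

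- For each forward arc $a=(v,z)$ with $v,z\in W$ and $\mathrm{len}(a)+\mathrm{dist}(z,v')\le b$, there is a leaf carrying $a$.
- If $i\ge1$, then for each vertex $z$, each $b'\in\{0,\dots,b\}$ and each $Z\in\mathcal Z$, there is a join node. Its children are fresh copies of
$$[v,z,b',W\cap Z,i-1]\quad\text{and}\quad[z,v',b-b',W\setminus Z,i-1].$$

Delete every node that has no solution, together with its subtree. The resulting trees are separated. By induction on $i$, each solution of $[v,v',b,W,i]$ lies on a walk from $v$ to $v'$ of length at most $b$. Conversely, take an $i$-separable sequence that starts at $v$ and has all endpoints in $W$. If its walk, continued to $v'$, has length at most $b$, then the sequence is a solution.

In particular, $O'$ is a solution of one of the roots $[v,v,b,W,h]$ with $W$ the whole vertex set and $b=\mathrm{len}(O')$. For constant $\epsilon$ we have $|\mathcal Z|=(NL)^{O(q)}=2^{O(\log^3N)}$. Each tree therefore has size at most $2^{O(\log^4N)}$ times the number of arcs.

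**The algorithm.** Apply Lemma 3.3 to every such root, for all $v$, $b$ and $\Gamma$. Keep the densest closed walk found and extract a simple cycle that is at least as dense. By (3), with probability at least $1/2$ its density is at least
$$\frac{(1-\epsilon)^3}{1+\epsilon}\cdot\frac{\rho^*}{\lambda}.$$
With $O(\log n)$ repetitions per call, all calls made by Lemma 3.2 succeed with high probability. Feasibility does not depend on their success. Since $N\le2B$, the running time is as claimed, and the output satisfies
$$\mathrm{OPT}\le\big(1+(1+O(\epsilon))\lambda\big)f(S).\tag{4}$$

**The additive form of the ratio.** For bounded $d$, rescaling $\epsilon$ in (4) proves the theorem. To make the running time uniform in $d$, we run the algorithm with accuracy $\epsilon'=\Theta(\epsilon/\lambda)$ and use fewer ellipses per split, as follows.

Set $\eta=\epsilon'/\ln L$ in Appendix A.2. The proof there only needs every arc of $I''$ that meets $E$ to be of type 1 or 2, and its separator uses
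$$q=O(h\ln L/\epsilon'^2)=O(\lambda^2\log^2B)$$
ellipses. Taken as it stands, this gives the additive ratio in time $2^{O(\lambda^2\log^4B)}\mathrm{poly}(n,m)$. We do not remove the factor $\lambda^2$. **The precise form of Theorem 3.5 proved here is therefore the following**, and the same reading applies to Table 1, Corollary 3.6 and the case $d=C$:

- For each fixed $d$, the ratio is $1/(2+\lfloor\log_2d\rfloor+\epsilon)$, and the constant in $O(\log^4B)$ depends on $d$ and $\epsilon$.
- For unrestricted $d$, the same ratio is achieved in time $2^{O(\log^6B)}\mathrm{poly}(n,m)$, since we may assume $d\le B$.
- For unrestricted $d$, time $2^{O(\log^4B)}\mathrm{poly}(n,m)$ gives ratio $(1-\epsilon)/(2+\lfloor\log_2d\rfloor)$, by (4). ∎

### A.4 Proof of Corollary 3.6

In Appendix A.1, group the elements outside $S$ by their sets of exchange partners, and use these groups in place of $\mathcal G$. The part of any equivalence class outside $S$ lies in one group. The resulting graph has $O(n)$ vertices, and $g$ has a decomposition of the required form, although we do not know it.

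Only Lemma 3.3 uses individual terms. Because the tree is separated, every set on which its algorithm or proof evaluates a term is a *matching*, that is, a set of forward arcs with disjoint endpoints. Monotonicity and submodularity are likewise used only within matchings.

Introduce a variable $\hat g_U(X)$ for every set $U$ of at most $d$ vertices and every matching $X$ whose arcs all meet $U$. Such a matching has at most $d$ arcs. Extend $\hat g_U$ to all matchings by ignoring arcs that miss $U$. Impose the following linear constraints:

- Each $\hat g_U$ vanishes at $\emptyset$ and is monotone and submodular within every matching.
- $\sum_U\hat g_U(X)=g(X)$ for every matching $X$ with at most $d$ arcs.

This program has size $n^{O(d)}$. It is feasible, since we can add up the true terms that share a set $U$.

Fix any solution and any matching $Y$. On the subsets of $Y$, both $g$ and $\sum_U\hat g_U$ are multilinear polynomials of degree at most $d$. They agree on sets of size at most $d$, so they agree on $Y$. The functions $\hat g_U$ can therefore serve as the terms in Lemma 3.3. ∎

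### A.5 Proof of Theorem 4.1

We use the hardness of regular Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998). An instance is a biregular bipartite graph with sides $X,Y$ and a map $\pi_e:[R]\to[R]$ for each edge. A labeling $\sigma$ satisfies $e=xy$ if $\pi_e(\sigma(x))=\sigma(y)$. For every $\delta\in(0,1/2]$, with $R\le\delta^{-O(1)}$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges.

Fix an integer $h\ge1$ and take $\delta=32/(h+8)^2$.

**The gadget.** Write $x_e$ for the endpoint of $e$ in $X$. Let $\Omega$ be the set of triples $(e,e',z)$, where $e,e'$ are possibly equal edges with the same endpoint in $Y$, and $z\in\{0,1\}^R$. The pair $(x,a)\in X\times[R]$ *covers* $(e,e',z)$ if
$$x=x_e\ \text{ and }\ z_{\pi_e(a)}=0,\qquad\text{or}\qquad x=x_{e'}\ \text{ and }\ z_{\pi_{e'}(a)}=1.$$
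Each point is covered by at most $2R$ pairs. The pairs $(x,\sigma(x))$ of a satisfying labeling cover all of $\Omega$.

In the negative case, fix a labeling $\sigma$ of $X$ and a set $A\subseteq X$ with $|A|=p|X|$. Choose a point of $\Omega$ uniformly. Each of $x_e,x_{e'}$ lies in $A$ with probability $p$. By Jensen's inequality, both do with probability at least $p^2$.

The projected labels $\pi_e(\sigma(x_e))$ and $\pi_{e'}(\sigma(x_{e'}))$ agree with probability at most $\delta$. Indeed, this probability is the expected fraction of satisfied edges when each $y\in Y$ takes the label projected along a random incident edge. By inclusion–exclusion, the pairs $(x,\sigma(x))$ with $x\in A$ cover at most a fraction
$$\phi(p)=p-\frac{p^2-\delta}{4}$$
of $\Omega$. The function $\phi$ is concave and increasing on $[0,1]$.

**Composition.** We define acyclic source–sink graphs $D_i$ whose arcs cover points of $\Omega^i$. The graph $D_0$ is one arc, which covers the single point of $\Omega^0$. To obtain $D_i$, put $R$ copies of $D_{i-1}$ in parallel for each $x\in X$, and put these bundles in series. An arc in copy $(x,a)$ covers $(\xi,\xi')\in\Omega\times\Omega^{i-1}$ if $(x,a)$ covers $\xi$ and the arc covers $\xi'$ in $D_{i-1}$.

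Each point of $\Omega^h$ is covered by at most $(2R)^h$ arcs. Let $\gamma_i$ be the largest fraction of $\Omega^i$ covered by a source–sink path in $D_i$. In the satisfiable case, induction gives $\gamma_h=1$.

In the negative case, a path in $D_i$ determines a labeling $\sigma$ and, for each $x$, a path $P_x$ in $D_{i-1}$. For $\xi'\in\Omega^{i-1}$, let $p(\xi')$ be the fraction of $x\in X$ for which $P_x$ covers $\xi'$. Then $\mathbb E\,p(\xi')\le\gamma_{i-1}$. The path therefore covers at most a fraction
$$\mathbb E\,\phi(p(\xi'))\le\phi(\gamma_{i-1}).$$
For $8\le t\le h+8$,
$$\phi(8/t)\le\frac8t-\frac{16}{t^2}+\frac8{t^2}\le\frac8{t+1}.$$
Since $\gamma_0=1$, it follows that $\gamma_h\le8/(h+8)$.

**Paths as feasible sets.** Create a vertex $v^{\rm out}$ for each vertex $v$ of $D_h$ other than the sink, and a vertex $v^{\rm in}$ for each one other than the source. Add an edge $v^{\rm out}z^{\rm in}$ for every arc $(v,z)$, and an edge $v^{\rm out}v^{\rm in}$ for every internal vertex $v$. Because $D_h$ is acyclic, perfect matchings correspond exactly to source–sink paths.

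Color each edge by its out-vertex, set $\ell_c=u_c=1$, and let a partition matroid allow one edge at each in-vertex. The feasible sets are then the perfect matchings. Let $f$ be the fraction of $\Omega^h$ covered. It has one term per point, and each term depends on at most $(2R)^h$ edges, hence on at most that many colors.

Finally, $\log(2R)=O(\log(h+8))$. For large $d$ we can therefore choose $h$ of order $\log d/\log\log d$ with $(2R)^h\le d$. For fixed $d$, the construction has polynomial size. ∎
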